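# Distributed Nash Equilibrium Seeking With Preset Gains: Random Graphs Can Replace Monotonicity

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter shows that random link failures can take the place of monotonicity in distributed Nash equilibrium (NE) seeking. We study a relaxed form of the distributed stochastic forward-backward (DSFB) algorithm of Ma, Qiu, Yu and Lan [1], in which the consensus gains follow a preset schedule and may slightly exceed one. There are $N\ge3$ players. The graphs are i.i.d., undirected and connected in the mean, and at least one link is sometimes up and sometimes down. We prove that a single schedule works for every convex game with compact strategy sets and a Lipschitz pseudo-gradient. Along preset read-out rounds, the estimates converge almost surely to the set of NEs. If all NEs are regular, as in almost every finite game, the whole sequence converges almost surely to an NE. The same holds for unconstrained games whose Lipschitz pseudo-gradient is a bounded perturbation of a nonsingular linear map. Over deterministic graphs, no schedule converges from every initial time and state in all regular games of these two classes.

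In distributed NE seeking, each player estimates the whole strategy profile, mixes its estimate with those of its neighbors, and corrects its own block using its own gradient. Under strict or strong monotonicity, global convergence is known for fixed graphs [2], gossip [3], time-varying graphs [4] and i.i.d. random graphs [1]. Merely monotone games are treated in [5]. In this literature, randomness of the graph is a disturbance to be averaged out.

Without monotonicity, there are informational [6] and topological [7], [8] obstructions. Regret testing [9] avoids them by comparing regrets with thresholds and resampling, and a refinement converges almost surely in almost every finite game [10]. The convergent dynamics of [11], [12] are built from the whole game. Linear higher-order gradient play can locally stabilize an isolated completely mixed NE, but no time-invariant choice of gains does so in all games [13]. The work closest to ours is [14], where preset step sizes, some of them negative, make gradient descent-ascent converge on convex-concave problems. Those problems are still monotone.

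This letter makes three contributions. First, we obtain global convergence without monotonicity for an update that is linear in the estimates and the local residuals. Its coefficients depend on neither the game nor the state, so no player ever tests whether an equilibrium is near. Second, we prove that such a universal update exists if and only if the graph is truly random. Third, for regular games and link probabilities obeying given bounds, we obtain almost sure linear convergence with a fixed step size. The schedules come from compactness arguments, and we give no bound on their length.

**Problem formulation:** Let $\mathcal V=\{1,\dots,N\}$ with $N\ge3$. Player $i$ chooses $x_i$ in a nonempty closed convex set $\mathcal X_i\subset\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Put $n=\sum_i n_i$ and $\mathcal X=\prod_i\mathcal X_i$. Each $J_i$ is defined on $\mathbb R^n$, differentiable in $x_i$, and convex in $x_i$ over $\mathcal X$. Let $F=\mathrm{col}(\nabla_iJ_i)$ and
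$$r(x)=x-P_{\mathcal X}[x-F(x)].$$
The NEs are exactly the zeros of this residual. Its $i$-th block involves only $J_i$ and $\mathcal X_i$. We write $|\cdot|$ for the Euclidean norm.

*Assumption 1:* $F$ is Lipschitz on $\mathbb R^n$, and one of the following holds:

1) every $\mathcal X_i$ is compact;

2) $\mathcal X=\mathbb R^n$, and $F(x)-Ax$ is bounded for some nonsingular matrix $A$.

In both cases $r$ is Lipschitz and differs from a nonsingular linear map by a bounded function.

*Definition 1:* An NE $x^*$ is *regular* if $r(x)=A_*(x-x^*)+O(|x-x^*|^2)$ for some nonsingular $A_*$. A game is regular if all its NEs are.

*Remark 1:* Case 1) covers the games of [1] with the strong monotonicity of $F$ deleted. It also covers mixed extensions of finite games, after the costs are multiplied by a smooth cutoff equal to one near $\mathcal X$. At a quasi-strict NE of such a game, $A_*=I-P+PF'(x^*)$, where $P$ projects onto the tangent space of the supporting face. This matrix is nonsingular when the Jacobian of the indifference equations is. By Harsanyi's theorem [15], almost every finite game is therefore regular.

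*Assumption 2:* The undirected graphs $\mathcal G_k=(\mathcal V,\mathcal E_k)$ are i.i.d. With $p_\ell=P(\ell\in\mathcal E_k)$, the mean graph, whose link set is $\overline{\mathcal E}=\{\ell:p_\ell>0\}$, is connected.

We call the graph *lossy* if $0<p_\ell<1$ for some $\ell$. Otherwise it is deterministic.

Player $i$ holds an estimate $x^i\in\mathbb R^n$. Let $E_i$ be the orthogonal projector of $\mathbb R^n$ onto block $i$, and put
$$\mathbf x=\mathrm{col}(x^1,\dots,x^N),\qquad \mathbf r(\mathbf x)=\mathrm{col}\big(E_1r(x^1),\dots,E_Nr(x^N)\big).$$
For a zero $x^*$ of $r$, write $\mathbf x^*=1_N\otimes x^*$. Let $d(\mathbf x)$ be the distance from $\mathbf x$ to the set of these points. An $N\times N$ matrix $M$ acts on $\mathbf x$ as $M\otimes I_n$.

*Problem 1 (Universal NE seeking):* Find deterministic rounds $k_m\uparrow\infty$ and an update
$$\mathbf x(k+1)=M_k\mathbf x(k)-\alpha_k\mathbf r(\mathbf x(k)),\qquad M_k1_N=1_N, \tag{1}$$
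where $\alpha_k$ is deterministic and $M_k$ uses only the links of $\mathcal G_k$ and depends only on $k,\mathcal G_0,\dots,\mathcal G_k$. For every game satisfying Assumption 1, and every initial round and state, we require:

P1) $d(\mathbf x(k_m))\to0$ almost surely, and in probability uniformly over bounded sets of initial states;

P2) if the game is regular, then almost surely all $x^i(k)$ converge to a common NE as $k\to\infty$.

**Main results:** Fix any $\gamma>1$. A *schedule* divides the rounds into consecutive finite *slots*, and assigns to each slot a link $\ell\in\overline{\mathcal E}$ and a gain $g\in[0,\gamma]$. A slot *fails* if its link is down in all its rounds.

---

**Algorithm 1** Relaxed DSFB With Preset Gains

At round $k$, let $\{i,j\}$ and $g$ be the link and gain of the current slot. If this is the first round of the slot in which that link is up, set $g_{ij}(k)=g_{ji}(k)=g$. All other gains are zero. Every player $i$ then updates
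$$x^i_i\leftarrow x^i_i-\alpha_k\big(x^i_i-P_{\mathcal X_i}[x^i_i-\nabla_iJ_i(x^i)]\big)-\sum_jg_{ij}(k)(x^i_i-x^j_i),$$
$$x^i_{-i}\leftarrow x^i_{-i}-\sum_jg_{ij}(k)(x^i_{-i}-x^j_{-i}).$$

---

*Remark 2:* Algorithm 1 has the form (1) and differs from DSFB in two ways. The gains $g_{ij}(k)$ replace $\alpha_kcw_{ij}(k)$, and the projection is moved inside the gradient term. Thus $x^i_i$ may leave $\mathcal X_i$, and the strategy played is $P_{\mathcal X_i}[x^i_i]$. The players share a clock but need no random numbers.

The analysis has two parts. Lemmas 1–3 show that a random linear combination of nested function values finds approximate zeros. Lemmas 4–7 show that the network can evaluate such a combination, using its disagreement as memory and its link failures as coins.

For an integer $m\ge2$, let
$$K_m=\{\lambda\in\mathbb C:|\mathrm{Re}\,\lambda|\le m,\ 1/m\le|\mathrm{Im}\,\lambda|\le m\}\cup\{\lambda\in\mathbb R:1/m\le|\lambda|\le m\}.$$
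Let $\mathcal A_m$ consist of the real square matrices of order at most $m$, norm at most $m$ and spectrum in $K_m$. These compact sets increase to the set of all nonsingular matrices.

Let $\mathcal H_m$ consist of the $m$-Lipschitz maps $H:\mathbb R^n\to\mathbb R^n$, $n\le m$, with $\sup_x|H(x)-Bx|\le m$ for some $B\in\mathcal A_m$. By Arzelà–Ascoli, $\mathcal H_m$ is compact under locally uniform convergence. The *asymptotic matrix* $B$ depends continuously on $H$.

A *formula* is an expression built from $0$ by finitely many real linear combinations and applications of a symbol $H$. An example is $H(2H(0))-H(0)$. The value $s(H)$ of a formula $s$ is continuous on $\mathcal H_m$. Define
$$T_s^H(x)=x+s\big(H(x+\cdot)\big).$$
Induction on the formula gives
$$|T^H_s(x)-x|\le C_{s,m}|H(x)|,\qquad H\in\mathcal H_m. \tag{2}$$

*Lemma 1:* On $\mathcal A_m$, the map $B\mapsto B^{-1}$ is a uniform limit of real polynomials in $B$. Moreover, there are a formula $\sigma_m$ and a constant $C$ such that $T=T^H_{\sigma_m}$ has the following properties for every $B\in\mathcal A_m$:

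1) $|T(x)|\le|x|/16+C\sup_y|H(y)-By|$;

2) if $H(y)=0$ and $H$ has derivative $B$ at $y$, then $T(y)=y$ and $T$ has a derivative of norm at most $1/16$ at $y$.

*Proof:* Enlarge $K_m$ by $1/(4m)$ in the maximum norm. The result is four disjoint rectangles which miss $0$ and have connected complement. By Runge's theorem, polynomials approximate $1/\lambda$ uniformly on them, and by symmetry the coefficients can be taken real. On the boundaries of the rectangles, the resolvents of all $B\in\mathcal A_m$ are uniformly bounded. Cauchy's integral formula gives the first claim.

Choose $q(\lambda)=\sum_jc_j\lambda^j$ with $\|I-q(B)B\|\le1/16$ on $\mathcal A_m$. Let $\sigma_m$ be the formula for which
$$T(x)=x-\sum_jc_j\Delta_j(x),\quad \Delta_0(x)=H(x),\quad\Delta_{j+1}(x)=H(x+\Delta_j(x))-H(x).$$
By induction, $|\Delta_j(x)-B^{j+1}x|$ is at most a constant times $\sup_y|H(y)-By|$, which gives 1). In case 2), the chain rule gives $\Delta_j(y)=0$ and $\Delta_j'(y)=B^{j+1}$. ∎

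*Lemma 2:* For $H\in\mathcal H_m$, the set $S(H)$ of values of all formulas is an $H$-invariant linear subspace, and it contains a zero of $H$.

*Proof:* The first claim follows from the definition. For $y\in S(H)$ we have $By=\lim_{\lambda\to\infty}H(\lambda y)/\lambda\in S(H)$, so $B$ maps $S(H)$ onto itself. Hence $y\mapsto y-B^{-1}H(y)$ is a bounded continuous self-map of $S(H)$. By Brouwer's theorem it has a fixed point. ∎

The formula in Lemma 2 depends on $H$. The next lemma removes this dependence, with no regularity assumption.

*Lemma 3:* For every $m$ and $\varepsilon\in(0,1)$ there are formulas $s_1,\dots,s_q$ such that, for every $H\in\mathcal H_m$, we have $|H(s_j(H))|<\varepsilon$ for all but at most $\varepsilon q$ indices $j$.

*Proof:* Fix a Borel probability $\mu$ on $\mathcal H_m$ and $\eta\in(0,1)$. Steps 1 and 2 produce a formula $s$ with
$$\mu\{H:|H(s(H))|\ge2\eta\}\le3\eta. \tag{3}$$

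*Step 1: Perturbation to a regular value.* Enumerate the formulas with rational coefficients as $\tau_1,\tau_2,\dots$. Their values are dense in $S=S(H)$. Choose $p$ such that $\tau_1(H),\dots,\tau_p(H)$ span $S$ with $\mu$-probability at least $1-\eta$. Let $\xi$ be uniform on a cube around $0\in\mathbb R^p$, and put
$$b=\sum_{j\le p}\xi_j\tau_j(H),\qquad \hat H=H-b.$$
Take the cube so small that $|b|\le\eta$ on $\mathcal H_m$. Then $\hat H\in\mathcal H_{m+1}$ and $\hat H(S)\subset S$.

For $m'>m$ and $\rho>0$, write $T=T^{\hat H}_{\sigma_{m'}}$ and consider the property
$$x\in S,\ |\hat H(x)|<\rho\quad\Longrightarrow\quad|\hat H(T^\nu x)|\le\rho^{-1}2^{-\nu}|\hat H(x)|\ \text{ for all }\nu\ge0. \tag{4}$$
It persists when $\rho$ decreases. It is a Borel condition on $(H,\xi)$, since it suffices to test $x=\tau_j(H)$. It is trivial if $S=\{0\}$.

For a Lipschitz self-map of a Euclidean space, the points without an invertible derivative have a Lebesgue-null image. This follows from Rademacher's theorem and the area formula [16]. When the $p$ vectors span $S$, the vector $b$ has a density on $S$. So for almost every $\xi$, the restriction $\hat H|_S$ has an invertible derivative at each of its zeros.

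These zeros are isolated and form a compact set, so there are finitely many. For all large $m'$, their derivatives, written in an orthonormal basis of $S$, lie in $\mathcal A_{m'}$. By Lemma 1, $T|_S$ then at least halves the distance to each zero in a neighborhood of it. Also, every $x\in S$ with $|\hat H(x)|$ small is within a constant times $|\hat H(x)|$ of a zero. Thus (4) holds for all large $m'$ and, given $m'$, for all small $\rho$.

By Fubini's theorem we can therefore fix $m'$, then $\rho$, then $\xi$, so that (4) holds with $\mu$-probability at least $1-2\eta$. Now $b$ is a formula, so every formula in $\hat H$ is a formula in $H$.

*Step 2: Search and capture.* By Lemma 1 there is $R$ with $|Tx|\le|x|/16+R/2$ for all $\hat H\in\mathcal H_{m'}$. Apply Lemma 2 to $\hat H(x+\cdot)$. By compactness there are formulas $t_1,\dots,t_J$ such that, for every $\hat H\in\mathcal H_{m'}$ and $|x|\le R$, some $j$ gives $|\hat H(T^{\hat H}_{t_j}x)|<\rho$. By (2), there is $\Lambda\ge1$ with $|\hat H(T^{\hat H}_{t_j}x)|\le\Lambda|\hat H(x)|$ for all $j$ and $x$.

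Put $\rho'=\min(\rho/\Lambda,\eta)$. Choose $\nu$ so large that $2^{-\nu}<\rho'$ and that each $Q_j=T^\nu\circ T^{\hat H}_{t_j}$ maps the ball $|x|\le R$ into itself, for all $\hat H\in\mathcal H_{m'}$.

Suppose that (4) holds. Then every $Q_j$ preserves the set $\{x\in S:|\hat H(x)|<\rho'\}$, and each point of $S$ in the ball is sent into this set by some $Q_j$. Starting at $0$, apply $\nu'$ independent uniformly chosen maps $Q_j$. The set is missed with probability at most $(1-1/J)^{\nu'}$, which is below $\eta$ for large $\nu'$. By Fubini's theorem, some fixed sequence of choices gives a formula satisfying (3).

*Step 3: Minimax.* The functions $f_s(H)=\min\{1,|H(s(H))|\}$ are continuous on $\mathcal H_m$. By (3), $\inf_s\int f_s\,d\mu=0$ for every $\mu$. Suppose that their convex hull misses the open convex set $\{f:\max f<\varepsilon^2\}$. The Hahn–Banach and Riesz theorems then give a probability $\mu$ with $\int f_s\,d\mu\ge\varepsilon^2$ for all $s$, a contradiction.

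So some convex combination, which we may take with rational weights, is below $\varepsilon^2$ everywhere. Repeat formulas to make the weights equal, and apply Markov's inequality. ∎

We now turn to the network. Put
$$D=\sum_{i<N}(E_i-E_N),\qquad G=Dr.$$
The matrix $D$ is invertible with $\|D^{-1}\|\le1$, so $G$ and $r$ have the same zeros. Let $\mathcal R_m$ be the compact set of maps $r$, with any block sizes, for which $G\in\mathcal H_m$. Every game satisfying Assumption 1 has $r\in\mathcal R_m$ for all large $m$. With $z=\frac1N\sum_ix^i$, define the $(1+m)$-Lipschitz function
$$V(\mathbf x)=|\mathbf x-1_N\otimes z|+|G(z)|.$$
Since $G$ is continuous and proper, $V\to0$ implies $d\to0$.

*Definition 2:* A game is *$m$-regular* if $r\in\mathcal R_m$, $d\le mV$, and each NE $x^*$ has a matrix $B_*\in\mathcal A_m$ with
$$|G(x)-B_*(x-x^*)|\le m|x-x^*|^2\quad\text{for all }x. \tag{5}$$
A graph is *$m$-lossy* if $p_\ell\ge1/m$ for all $\ell\in\overline{\mathcal E}$, and $p_\ell\le1-1/m$ for at least one of them.

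A lossy graph is $m$-lossy for all large $m$. A regular game satisfying Assumption 1 is $m$-regular for all large $m$. Indeed, it has finitely many NEs, and the bound (5) extends from a neighborhood by Lipschitz continuity. The distance from $z$ to the NEs, divided by $|G(z)|$, is bounded near the NEs, near infinity, and on the compact remainder.

A *word* is a finite nonempty sequence of letters of three kinds. Below, $e_i$ is the $i$-th unit vector of $\mathbb R^N$.

- An *exchange* on $\{i,j\}\in\overline{\mathcal E}$ with gain $g\in[0,\gamma]$ acts as $I-g(e_i-e_j)(e_i-e_j)^T$.
- A *pause* of duration $t$ acts as the flow $\varphi_t$ of $\dot{\mathbf x}=-\mathbf r(\mathbf x)$.
- A *trial* of length $L$ on $\ell$ acts as the identity with probability $(1-p_\ell)^L$, and otherwise as the exchange on $\ell$ with gain $1/2$. Different trials are independent.

Let $\Phi_w$ be the composite map of a word $w$.

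Algorithm 1 *executes* a word as follows. An exchange becomes a slot whose length is specified later. A trial becomes a slot of length $L$ and gain $1/2$. A pause becomes the shortest zero-gain slot with $\sum\alpha_k\ge t$. The *mesh* of the execution is the largest of its step sizes and of the sums $\sum\alpha_k$ over its exchange and trial slots.

*Lemma 4:* For every word $w$ and every $m$ there is $\Lambda\ge1$ with the following property. Let $r\in\mathcal R_m$ and $r(x^*)=0$, and execute $w$ from $\mathbf x$ with mesh $\kappa\le1$. Then the executed and the ideal trajectories both stay within $\Lambda|\mathbf x-\mathbf x^*|$ of $\mathbf x^*$. If no exchange slot fails, the final state is within $\Lambda\kappa|\mathbf x-\mathbf x^*|$ of $\Phi_w(\mathbf x)$, evaluated with the actual outcomes of the trials.

*Proof:* The field $\mathbf r$ is $m$-Lipschitz and vanishes at $\mathbf x^*$. So round $k$ multiplies the distance to $\mathbf x^*$ by at most $\|M_k\|(1+m\alpha_k)$. Each slot has at most one $M_k\ne I$, of norm at most $2\gamma-1$, and $\sum\alpha_k$ is bounded in terms of $w$. This proves the first claim, the ideal trajectory being treated in the same way.

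An executed exchange or trial differs from its ideal action by $O(\kappa)|\mathbf x-\mathbf x^*|$. An executed pause is Euler's scheme, with local errors $O(\alpha_k^2)|\mathbf x-\mathbf x^*|$ and an overshoot in time of at most $\kappa$. Gronwall's inequality gives the second claim. ∎

Fix $m$. Call a continuous operation $(r,\mathbf x)\mapsto\mathbf x'$ *realizable* if it is a limit of maps $\Phi_w$ of trial-free words, uniformly for $r\in\mathcal R_m$ and bounded $\mathbf x$. Compositions and such limits of realizable operations are realizable. For an orthogonal basis $a_1,\dots,a_{N-1}$ of $1_N^\perp$, write
$$\mathbf x=1_N\otimes z+\sum_{l=1}^{N-1}a_l\otimes u_l,\qquad u=u_1,\quad v=u_2.$$
In an assignment below, all unmentioned coordinates are unchanged. The matrix $B$ is the asymptotic matrix of $G$.

*Lemma 5:* In every such basis, the following operations are realizable:

1) every substitution $u_l\leftarrow\sum_jc_{lj}u_j$ with real coefficients;

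2) $v\leftarrow v+G(z+u)$;

3) $z\leftarrow z+Bu$;

4) $u\leftarrow u+B^{-1}s\big(G(z+\cdot)\big)$, for every formula $s$.

*Proof:* 1) An exchange multiplies $e_i-e_j$ by $1-2g$ and fixes its orthogonal complement. Since $1-2\gamma<-1$, repeated exchanges give any real factor. Gain $g=1$ gives a transposition, so connectivity makes these scalings available for every pair $i,j$.

The projectors onto the vectors $e_i-e_j$ span the symmetric operators on $1_N^\perp$, and commutators of symmetric operators span the skew ones. The closed group generated by the positive scalings therefore has the full Lie algebra. Together with a transposition it generates $GL(1_N^\perp)$, which is dense among all operators on $1_N^\perp$. This proves 1). In particular, changes of basis are realizable, so each remaining item may be proved in any convenient basis.

For 2) and 3) we use the estimate
$$\varphi_t(\mathbf y)=\mathbf y-t\,\mathbf r(\mathbf y)+O\big(t^2(1+|\mathbf y|)\big),\qquad 0\le t\le1, \tag{6}$$
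which is uniform on $\mathcal R_m$.

2) Take distinct $i,j,h$, and let $a_1=e_i+e_j-2e_h$ and $a_2=e_i-e_j$. Let $M$ fix $z$ and $u$, multiply $v$ by $-\delta$, and multiply the other $u_l$ by $\sqrt\delta$. With $\mathbf y=M\mathbf x$, (6) gives
$$M^{-1}\varphi_{2\delta}(\mathbf y)=\mathbf x-2\delta M^{-1}\mathbf r(\mathbf y)+O(\delta).$$
The $v$-coordinate of $\mathbf r(\mathbf y)$ is $\frac12\big(E_ir(y^i)-E_jr(y^j)\big)$, and $y^i,y^j\to z+u$ as $\delta\to0$. All coordinates other than $v$ change by $O(\sqrt\delta)$. The limit is $v\leftarrow v+(E_i-E_j)r(z+u)$. Compose these operations for $j=N$ and $i=1,\dots,N-1$.

3) Take $a_1=(d_1,\dots,d_N)^T=(1,\dots,1,1-N)^T$, so that $D=\sum_id_iE_i$. Let $M$ fix $z$, multiply $u$ by $-\lambda$, and multiply the other $u_l$ by $\sqrt\lambda$. Put $t=N/\lambda$. Then $y^i=-\lambda d_iu+O(\sqrt\lambda)$, so the $i$-th component of $-t\,\mathbf r(\mathbf y)$ is
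$$Nd_iE_iD^{-1}Bu+O(\lambda^{-1/2}).$$
The mean of these components tends to $Bu$. The matrix $M^{-1}$ preserves the mean and shrinks the other coordinates to $O(\lambda^{-1/2})$. The remainder in (6) is $O(1/\lambda)$. So $M^{-1}\varphi_tM$ tends to operation 3) as $\lambda\to\infty$.

4) Let $\mathcal F$ be the set of continuous functions $f(r,z)$ for which $u\leftarrow u+f$ is realizable. By composition and 1), it is a vector space, and it is closed under locally uniform limits. For $f\in\mathcal F$, perform
$$u\leftarrow\delta u,\quad u\leftarrow u+f,\quad v\leftarrow v+G(z+u),\quad u\leftarrow u-f,\quad u\leftarrow u/\delta.$$
The net effect is $v\leftarrow v+G(z+f+\delta u)$. Letting $\delta\to0$ and exchanging the roles of $u$ and $v$ shows that $G(z+f)\in\mathcal F$. By induction, $s(G(z+\cdot))\in\mathcal F$ for every formula $s$. Next, $Bf=\lim_{\lambda\to\infty}G(z+\lambda f)/\lambda\in\mathcal F$. By Lemma 1, $B^{-1}f\in\mathcal F$ as well. ∎

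*Lemma 6 (Stabilizing word):* For every $m$ there are a trial-free word $w_m$ and constants $C_m,\rho_m>0$ such that:

1) for $r\in\mathcal R_m$, we have $|\Phi_{w_m}(\mathbf x)|\le|\mathbf x|/8+C_m$, and $|\mathbf x^*|\le C_m$ for every zero $x^*$;

2) at every NE of an $m$-regular game, $|\Phi_{w_m}(\mathbf x)-\mathbf x^*|\le|\mathbf x-\mathbf x^*|/4$ whenever $|\mathbf x-\mathbf x^*|\le\rho_m$.

*Proof:* Erase all $u_l$, apply operation 4) of Lemma 5 with $s=\sigma_m$, apply operation 3), and erase all $u_l$ again. This realizes $\mathbf x\mapsto1_N\otimes T^G_{\sigma_m}(z)$. For linear $G\in\mathcal A_m$, this map has norm at most $1/16$, and every $\Phi_w$ is linear. So some word $w_m$ has $\|\Phi_{w_m}\|\le1/8$ for all such $G$.

Now let $r\in\mathcal R_m$ be arbitrary. Suppose that $|G(x)-B_0(x-y)|\le\beta$, with $B_0\in\mathcal A_m$, at all estimates on the ideal trajectory. Comparison with the affine system by Gronwall's inequality gives
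$$|\Phi_{w_m}(\mathbf x)-1_N\otimes y|\le|\mathbf x-1_N\otimes y|/8+C\beta,$$
where $C$ depends only on $m$ and $w_m$. For 1), take $y=0$, $B_0=B$ and $\beta=m$. The zeros are uniformly bounded because $|Bx^*|\le m$. For 2), take $y=x^*$ and $B_0=B_*$. By (5) and Lemma 4, we may use $\beta=m\Lambda^2|\mathbf x-\mathbf x^*|^2$. ∎

*Lemma 7 (Search word):* For all $m$, $R>0$ and $\varepsilon\in(0,1)$ there is a word $w'$ such that
$$P\{V(\Phi_{w'}(\mathbf x))<\varepsilon\}\ge1-\varepsilon$$
for every $r\in\mathcal R_m$, every $|\mathbf x|\le R$, and every $m$-lossy graph with mean link set $\overline{\mathcal E}$.

*Proof:* All the maps $G(z+\cdot)$ concerned lie in one class $\mathcal H_{m'}$. Take $s_1,\dots,s_q$ from Lemma 3 for this class and accuracy $\varepsilon/4$, and put $f_j=B^{-1}s_j(G(z+\cdot))$. Choose $L$, depending only on $m$ and $q$, so that $\theta_\ell=(1-p_\ell)^L$ satisfies $(1-\theta_\ell)^q\ge1/2$ for all $\ell\in\overline{\mathcal E}$.

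An exchange with gain $1/2$ erases one coordinate in a suitable basis. Hence a trial on $\ell$, conjugated by a change of basis, keeps $v$ with probability $\theta_\ell$ and otherwise erases it. First erase all $u_l$. The sequence
$$v\leftarrow f_j-u,\qquad\text{trial on }\ell,\qquad u\leftarrow u+v,\qquad v\leftarrow0$$
then replaces $u$ by $f_j$ with probability $\theta_\ell$, and otherwise leaves $u$ unchanged. A *sweep* performs this for $j=1,\dots,q$ on one link.

Some link has $\theta_\ell\ge m^{-L}$. So a fixed number of sweeps on every link produces a replacement with probability at least $1-\varepsilon/2$. Given the sweep containing the last replacement, the index $j$ of that replacement has probability proportional to $(1-\theta_\ell)^{q-j}$, hence at most $2/q$.

Finish with $z\leftarrow z+Bu$ and erase all $u_l$. By Lemma 3, the result has $V<\varepsilon/4$ except with probability at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$. The operations between trials are realizable, and the trials have finitely many joint outcomes. Approximating these operations closely enough by words gives $w'$. ∎

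We can now state the main theorem.

*Theorem 1:* Let $N\ge3$ and $\gamma>1$. Let the step sizes be positive, with $\sum_k\alpha_k=\infty$ and $\alpha_k\ln^2k\to0$. There are a schedule and rounds $k_m$, depending only on $N$, $\gamma$, $(\alpha_k)$ and $\overline{\mathcal E}$, such that Algorithm 1 satisfies P1) and P2) for every game satisfying Assumption 1 and every lossy graph satisfying Assumption 2 with mean link set $\overline{\mathcal E}$.

*Proof: Construction.* Give an exchange slot starting at round $k$ the length $\lceil\ln^2(k+2)\rceil$. The mesh of any fixed word then tends to zero as its starting round grows. The failure probabilities of the exchange slots are summable.

Take $w_m,C_m,\rho_m$ from Lemma 6, with $C_m$ increasing, and let $\Lambda_m$ be the constant of Lemma 4 for $w_m$. Put
$$R_m=12C_m,\qquad\delta_m=\min\Big\{\rho_m,\frac1{m\Lambda_m}\Big\},\qquad\varepsilon_m=\min\Big\{2^{-m},\frac{\delta_{m+1}}m\Big\}.$$
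Let $w_m'$ be the word of Lemma 7 for $(m,R_m,\varepsilon_m/2)$, and let $\Lambda_m'$ be its constant in Lemma 4. Set $\Lambda_1'=1$. Call an execution of $w_m$ *accurate* if $\Lambda_m\kappa\le1/8$. Call one of $w_m'$ accurate if $\kappa\le1$ and $(1+m)\Lambda_m'\kappa(R_m+C_m)\le\varepsilon_m/2$.

The schedule first idles until all later executions of $w_2$ are accurate. Stage $m=2,3,\dots$ then executes $w_m$ a total of $\nu_m$ times and $w_m'$ once, ending at round $k_m$. Choose $\nu_m$ so large that
$$2^{-\nu_m}\max\{\Lambda'_{m-1},\Lambda'_m\}\le1/4, \tag{7}$$
and that all executions of $w_m'$ and $w_{m+1}$ after these repetitions are accurate.

*Proof of P1).* Fix the game, the graph law and the initial round. Take $m_0$ so large that $r\in\mathcal R_{m_0}$, the graph is $m_0$-lossy, and stage $m_0$ starts after the initial round. Let $\Omega_{m_0}$ be the event that no exchange slot fails from stage $m_0$ on. These events increase with $m_0$, and their probabilities tend to one.

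On $\Omega_{m_0}$, Lemmas 4 and 6 show that for $m\ge m_0$ each execution $\mathbf x\mapsto\mathbf x^+$ of $w_m$ satisfies
$$|\mathbf x^+|\le|\mathbf x|/4+2C_m\le\max\{|\mathbf x|/2,R_m\}.$$
Let $\beta_m$ be the norm of the state just before $w_m'$. Lemma 4 gives $|\mathbf x(k_m)|\le\Lambda_m'(\beta_m+R_m)$. By (7),
$$\beta_{m+1}\le\max\{\beta_m/2,R_{m+1}\}.$$
For initial states in a bounded set, $\beta_{m_0}$ has a deterministic bound. Hence there is a deterministic $m_1$ such that $\beta_m\le R_m$ on $\Omega_{m_0}$ for all $m\ge m_1$.

Let $\mathcal B_m$ be the event that $\beta_m\le R_m$ but the ideal output of $w_m'$ has $V\ge\varepsilon_m/2$. The trials are independent of the past, so $P(\mathcal B_m)\le2^{-m}$ by Lemma 7. On $\Omega_{m_0}\setminus\mathcal B_m$, for $m\ge m_1$, accuracy gives
$$V(\mathbf x(k_m))<\varepsilon_m. \tag{8}$$
Thus (8) fails with probability at most $1-P(\Omega_{m_0})+2^{-m}$, uniformly over the bounded set. By the Borel–Cantelli lemma, and since $m_0$ is arbitrarily large, (8) holds almost surely for all large $m$. This proves P1).

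*Proof of P2).* Let the game be regular. Almost surely, for all large $m$, no exchange slot of stage $m$ fails, and (8) gives
$$d(\mathbf x(k_{m-1}))\le(m-1)\varepsilon_{m-1}\le\delta_m.$$
Let $\mathbf x^*$ be a nearest equilibrium state. By Lemmas 4 and 6, each execution of $w_m$ at least halves the distance to $\mathbf x^*$. During these executions the distance is at most $\Lambda_m\delta_m\le1/m$. During $w_m'$ it is at most $\Lambda_m'2^{-\nu_m}\delta_m\le1/m$, whatever the trials do.

So the whole of stage $m$ stays within $1/m$ of one equilibrium state. There are finitely many of these, and consecutive stages share an endpoint. The equilibrium is therefore eventually the same, and $\mathbf x(k)$ converges to it. ∎

The next theorem shows that the link failures cannot be dispensed with.

*Theorem 2:* If the matrices $M_k$ and the step sizes $\alpha_k$ in (1) are deterministic, then P1) fails for some game satisfying Assumption 1, and so does P2). Consequently, under Assumption 2 and with $N\ge3$, Problem 1 has a solution if and only if the graph is lossy.

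*Proof:* Take scalar strategies, $\mathcal X_i=[-1,1]$, and
$$J_i(x)=\tfrac12x_i^2-2x_ix_{i+1},\qquad x_{N+1}=x_1. \tag{9}$$
Then $r_i(x)=x_i-P_{[-1,1]}[2x_{i+1}]$, and the NEs are $0$ and $\pm1_N$. Near $\pm1_N$ we have $r(x)=x-x^*$. Near $0$ we have $r(x)=(I-2\Sigma)x$, where $\Sigma$ is the cyclic shift. So the game is regular.

For $t\in[0,1]$, let $\mathbf x^t(k)$ be the trajectory whose initial entries all equal $t$. For every $k$, the path $t\mapsto\mathbf x^t(k)$ is continuous and joins two distinct equilibrium states. Hence $\sup_td(\mathbf x^t(k))\ge1/2$, contrary to the uniformity in P1).

Suppose now that P2) holds. Apply it to the unconstrained games with costs $\frac12x_i^2$ and with costs (9). In these games, (1) is the linearization of the constrained system at $\pm1_N$ and at $0$, respectively. So the transition matrices of these linearizations, from any fixed round, tend to zero and in particular are bounded.

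Let $\mathbf x^t(k)\to\mathbf x^*$, and take a ball around $\mathbf x^*$ on which $\mathbf r$ is affine. From some round on, $\mathbf x^t(k)$ stays in the ball of half the radius. For $t'$ close to $t$, the difference $\mathbf x^{t'}-\mathbf x^t$ is small at that round. It then evolves by the bounded transition matrices, so $\mathbf x^{t'}$ stays in the ball and converges to $\mathbf x^*$ too. The three possible limits thus partition $[0,1]$ into relatively open sets, with $0$ and $1$ in different sets. This contradicts connectedness.

If the graph is not lossy, the $M_k$ are deterministic. Together with Theorem 1, this proves the last statement. ∎

Fixed step sizes and linear convergence were left for future work in [1]. They are also attainable without monotonicity.

*Theorem 3:* Let $N\ge3$, $\gamma>1$, $m$ and a connected link set $\overline{\mathcal E}$ be given. For every sufficiently small constant step size $\alpha>0$ there is a periodic schedule, of some period $K$, with the following property. In every $m$-regular game, over every $m$-lossy i.i.d. graph with mean link set $\overline{\mathcal E}$, and from every initial state, almost surely
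$$|\mathbf x(k)-\mathbf x^*|=O(2^{-k/K})$$
for some NE $x^*$. The NE and the implied constant may be random.

*Proof:* Put $R=12C_m$. Take $w'$ from Lemma 7 with $\varepsilon=\min\{1/4,\rho_m/m\}$, let $\Lambda'$ be its constant in Lemma 4, and put $\rho=\rho_m/\Lambda'$. Let $w$ be $w'$ followed by $\nu$ copies of $w_m$, where $4^{-\nu}\Lambda'\le1/4$. By Lemmas 6 and 7, the ideal map $\Phi_w$ has three properties:

- $|\Phi_w(\mathbf x)|\le|\mathbf x|/4+2C_m$;
- within distance $\rho$ of an equilibrium state, it multiplies that distance by at most $1/4$;
- from $|\mathbf x|\le R$, it reaches $d\le\rho/4$ with probability at least $3/4$.

Execute $w$ periodically, with exchange slots of length $\lceil\alpha^{-1/2}\rceil$. As $\alpha\to0$, the mesh tends to zero, and so does the probability that an exchange slot fails in a given period. By Lemma 4, for small $\alpha$, one period $\mathbf x\mapsto\mathbf x^+$ satisfies
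$$E|\mathbf x^+|\le|\mathbf x|/2+3C_m, \tag{10}$$
$$E|\mathbf x^+-\mathbf x^*|\le|\mathbf x-\mathbf x^*|/2\quad\text{if }|\mathbf x-\mathbf x^*|\le\rho, \tag{11}$$
$$P\{d(\mathbf x^+)\le\rho/2\}\ge1/2\quad\text{if }|\mathbf x|\le R. \tag{12}$$

Consider the Markov chain $\mathbf x_j=\mathbf x(jK)$. Outside the ball $|\mathbf x|\le R$, (10) gives $E|\mathbf x^+|\le\frac34|\mathbf x|$. So the chain almost surely visits this ball infinitely often.

By (11), the process $2^j|\mathbf x_j-\mathbf x^*|$, stopped on leaving the $\rho$-ball around $\mathbf x^*$, is a nonnegative supermartingale. It is almost surely bounded. If the chain starts within $\rho/2$ of $\mathbf x^*$, the maximal inequality shows that it is never stopped with probability at least $1/2$.

By (12), the event that $|\mathbf x_j-\mathbf x^*|=O(2^{-j})$ for some NE therefore has conditional probability at least $1/4$ at every visit to the ball. By Lévy's zero-one law it has probability one. Lemma 4 controls the rounds within a period. ∎

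*Remark 3:* Theorem 1 allows the step sizes $\alpha_k=C/(k+1)^p$, $1/2<p<1$, used in [1], and needs no knowledge of the link probabilities. It gives no rate. Efficient convergence should not be expected in this generality, because approximating an NE of a finite game is PPAD-hard [17].

*Remark 4:* Several ingredients adapt known ideas. In Lemma 3, the random regular value comes from probability-one homotopy methods [18], search followed by capture is the principle of [9], [10], and Step 3 is Yao's minimax argument. Computing and then uncomputing in a borrowed register, as in Lemma 5, follows Ben-Or and Cleve [19]. Lemma 7 uses a form of reservoir sampling. The failure of P1) in Theorem 2 is an elementary case of the kind of obstruction studied in [7], [8].

**Example:** Consider the game (9) without constraints. Its only NE is $0$. For the DSFB algorithm of [1], the set of states with all entries at least $1$ is invariant once $\alpha_k(1+c)\le1$. Indeed, each new entry is then a nonnegative combination of old entries with total weight at least one. From such a round and state, DSFB cannot approach the NE on any graph sequence.

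The same argument applies to Algorithm 1 if $\gamma<1$ and $\alpha_k\le1-\gamma$. So the threshold $1$ in the hypothesis $\gamma>1$ cannot be lowered. For any $\gamma>1$, Theorem 1 gives almost sure convergence to $0$ over a path with a single lossy link. For $N=3$, the same schedule also finds the unique NE of Jordan's matching pennies game. That NE is regular, and the game underlies the impossibility result of [6].

**Conclusion:** For three or more players on i.i.d. undirected graphs that are connected in the mean, universal NE seeking in the sense of Problem 1 is possible exactly when some link is random. One preset schedule then handles all games satisfying Assumption 1, with no monotonicity. For non-regular games, we have proved convergence only to the set of NEs and only along the read-out rounds. Convergence of the whole sequence in such games, the two-player case, and explicit bounds on the schedules remain open.
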